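# Dynamic Factor Models with Infinite-Dimensional Factor Space: Optimal Rates and Root-T Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forni, Hallin, Lippi and Zaffaroni estimate the impulse responses, autoregressive matrices and common shocks of a Generalized Dynamic Factor Model without a static representation. Their rate is $\max(n^{-1/2},(B_T\log B_T/T)^{1/2})$, where $B_T$ is a diverging bandwidth. Under strictly weaker assumptions, we construct one-sided estimators with error $T^{-1/2}+n^{-1}$ for the impulse responses and autoregressive matrices, and $T^{-1/2}+n^{-1/2}$ for the shocks. There is no logarithmic loss and no restriction linking $n$ and $T$. We prove that both rates are minimax optimal, already under the original assumptions. If $\sqrt T/n\to0$, the estimated impulse responses are $\sqrt T$-asymptotically normal, with standard errors that need no long-run variance estimator. The results on impulse responses require neither rational filters nor separated eigenvalues.

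JEL subject classification: C13, C32, C38.

Key words and phrases: Generalized dynamic factor models. One-sided estimation. Impulse responses. Minimax rates.

## 1 Introduction

This paper determines how fast the parameters and shocks of a *Generalized Dynamic Factor Model* (GDFM) can be estimated when the factor space may have infinite dimension. The model, due to Forni et al. (2000), is

$$x_{it}=\chi_{it}+\xi_{it}=b_i(L)u_t+\xi_{it},\qquad b_i(L)=\sum_{k\ge0}b_{ik}L^k. \tag{1.1}$$

Here $u_t$ is a $q$-dimensional vector of *common shocks*, the $1\times q$ vectors $b_{ik}$ are the *impulse responses*, and the *idiosyncratic components* $\xi_{it}$ are weakly cross-correlated. We observe $x_{it}$ for $i\le n$ and $1\le t\le T$.

When the $\chi_{it}$ are combinations of finitely many pervasive static factors, principal components estimate the loadings with error $T^{-1/2}+n^{-1}$, and the limit is normal if $\sqrt T/n\to0$ (Bai, 2003). That theory does not apply to

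$$x_{it}=a_i(1-\alpha_iL)^{-1}u_t+\xi_{it} \tag{1.2}$$

with infinitely many distinct $\alpha_i$.

Forni, Hallin, Lippi and Zaffaroni (2014), henceforth FHLZ, address such models through the representation theory of Forni et al. (2015). They assume rational filters and a finite autoregression $A^j(L)\chi^j_t=R^ju_t$ for each block $\chi^j_t$ of $q+1$ common components. Their main result (Propositions 9 to 11) is that $A^j(L)$, $R^j$ and $u_t$, and hence the impulse responses, can be estimated at rate

$$\zeta_{nT}=\max\Big(n^{-1/2},\sqrt{B_T\log B_T/T}\Big).$$

The bandwidth $B_T$ of their spectral estimator must grow faster than $T^{1/3}$.

Later work has kept either the spectral step or a finite dimension. Barigozzi and Hallin (2020) and Barigozzi, Cho and Owens (2024) give uniform error bounds that still involve a bandwidth and $n^{-1/2}$. The closest paper on inference is Barigozzi, Hallin, Luciani and Zaffaroni (2024), which derives limit distributions for estimators built on the FHLZ filters, retaining the spectral step and the autoregressive blocks. Wen and Hurvich (2026) allow long memory and use two-sided filters. Gersing (2026) avoids spectral estimation and obtains the rate $\max(n^{-1/2},T^{-1/2})$ and normal limits, but in a finite-dimensional model. To our knowledge, Bai's rate has not been reached with an infinite-dimensional factor space.

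Put

$$r=r_{nT}=T^{-1/2}+n^{-1}.$$

Under assumptions implied by those of FHLZ, we prove the following.

(i) The impulse responses, including $R^j$, and the matrices $A^j(L)$ can be estimated at rate $r$ (Propositions 4 and 6).

(ii) These estimators are $\sqrt T$-asymptotically normal if $\sqrt T/n\to0$ (Propositions 5 and 6).

(iii) The shocks can be estimated at rate $T^{-1/2}+n^{-1/2}$ by a one-sided filter, up to and including date $T$ (Proposition 7).

(iv) No estimator improves the rates in (i) and (iii), and the condition in (ii) cannot be relaxed uniformly over the model (Proposition 8).

The method rests on a simple observation. We do not need an accurate estimate of a filter that recovers $u_t$. It suffices to find a $q$-dimensional aggregate of the panel that equals $\Phi(L)u_t$ plus noise of variance $O(1/n)$, for *some* causally invertible $\Phi$. The innovations of that aggregate are close to the shocks whatever $\Phi$ is. A ridge regression supplies such an aggregate, and its slow convergence affects only second-order terms.

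Several ingredients are borrowed. That well-spread weights need only span the factors is the idea of Pesaran (2006), Chudik and Pesaran (2015) and Fan and Liao (2022). Gersing (2026) regresses on lags of estimated factors. De Mol et al. (2008) study ridge regression in factor panels, and penalties increasing with the lag go back to Litterman (1986). Our second stage combines a long autoregression (Lewis and Reinsel, 1985) with local projections (Jordà, 2005). The contribution here is to construct from the data an aggregate that is causally invertible uniformly in $n$, to show that it leaves no first-order error, and to prove matching lower bounds.

Section 2 states the assumptions, Section 3 the estimators and their properties, and Section 4 the lower bounds. Section 5 concludes. The longer proofs are collected in the Appendix.

## 2 Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|X\|_s=(E|X|^s)^{1/s}$. The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $T$, the series or the horizon.

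### 2.1 Common and idiosyncratic components

**Assumption 1** *Equation (1.1) holds with $\xi_{it}=\sum_{s\ge1}\sum_{k\ge0}\beta_{is,k}\eta_{s,t-k}$. The vectors $\mathbf s_t=(u_t'\ \eta_{1t}\ \eta_{2t}\cdots)'$ are i.i.d., with mean zero and orthonormal coordinates. For some $p\ge4$, every coordinate has $L^p$ norm at most $M$.*

The coordinates of $\mathbf s_t$ need not be mutually independent.

**Assumption 2** *For some $\rho\in(0,1)$, $|b_{ik}|\le M\rho^k$ and $|\beta_{is,k}|\le\bar\beta_{is}\rho^k$, where all row and column sums of $(\bar\beta_{is})$ are at most $M$.*

Let $x_t$ and $\xi_t$ collect the first $n$ series. By Schur's test, the matrix $\beta_k=(\beta_{is,k})_{i\le n,s\ge1}$ has spectral norm at most $M\rho^k$. Hence the spectral density $\Sigma^\xi$ of $\xi_t$ is bounded, and summing the bounds on $\beta_{is,k}$ controls the covariances:

$$\sup_\theta\|\Sigma^\xi(\theta)\|\le C,\qquad \sup_{i,h}\sum_j|E\xi_{it}\xi_{j,t-h}|\le C. \tag{2.1}$$

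Let $B(z)$ be the $n\times q$ matrix with rows $b_i(z)$, and let $R=B(0)$.

**Assumption 3** *For $n\ge n_0$ and all complex $|z|\le1$, $B(z)^*B(z)\ge cnI_q$.*

On the unit circle this is ordinary pervasiveness. Inside the disc it is an averaged counterpart of the blockwise minimum-phase condition of Gersing (2025). It will be convenient to rescale:

$$y_t=x_t/\sqrt n,\qquad e_t=\xi_t/\sqrt n,\qquad \bar B=B/\sqrt n,\qquad\bar R=R/\sqrt n .$$

The next result shows that Assumption 3 is essentially equivalent to the shocks being recoverable from the present and past at rate $n^{-1/2}$.

**Proposition 1** *Let Assumptions 1 and 2 hold.*

*(i) Under Assumption 3, there is $\rho_1<1$ such that for every $n\ge n_0$ some real $q\times n$ series $K(z)=\sum_{l\ge0}K_lz^l$ satisfies $K\bar B=I_q$ and $\|K_l\|\le C\rho_1^l$. In particular, $E|K(L)y_t-u_t|^2\le C/n$.*

*(ii) Conversely, suppose that the inequality in Assumption 3 holds on $|z|=1$, that $\Sigma^\xi(\theta)\ge cI_n$, and that $E|F_n(L)x_t-u_t|^2\le C/n$ for some one-sided square-summable filters $F_n$. Then Assumption 3 holds.*

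PROOF. We use the matrix corona theorem of Fuhrmann (1968), with Vasyunin's bound (see Tolokonnikov, 1981, and Treil and Wick, 2005). It states that if $F$ is $n\times q$ and analytic in the unit disc, with $\delta^2I_q\le F^*F\le I_q$, then $F$ has an analytic left inverse whose norm is bounded by a constant depending only on $q$ and $\delta$.

By Assumption 2, $\bar B$ and its derivative are bounded on $|z|\le\rho^{-1/2}$, uniformly in $n$. So the smallest singular value of $\bar B$ is bounded away from zero on a disc of radius $1/\rho_1>1$ that does not depend on $n$. Apply the theorem on that disc, use Cauchy's estimates, and take real parts of the coefficients. This gives $K$. Since $K(L)y_t-u_t=K(L)e_t$, the last claim of (i) follows from (2.1).

For (ii), the derivative bound extends the inequality from the circle to an annulus $\rho_2\le|z|\le1$, with a smaller $c$. By orthogonality of $u$ and $\xi$, the squared coefficients of $F_nB-I_q$ and of $F_n$ sum to at most $C/n$. By Cauchy–Schwarz, $\|F_n(z)B(z)-I_q\|+\|F_n(z)\|\le Cn^{-1/2}$ on $|z|\le\rho_2$. For large $n$ this forces $|B(z)a|\ge c\sqrt n|a|$ there, for all $a\in\mathbb C^q$. □

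### 2.2 Autoregressive blocks

Assumptions 1 to 3 suffice for the impulse responses. The next assumption is used only in Sections 3.3 and 3.4.

Split the panel into $J=\lfloor n/(q+1)\rfloor$ consecutive blocks of $q+1$ series. Write $x^j_t$, $\chi^j_t$ and $b^j_k$ for the quantities in block $j$, and $R^j=b^j_0$. For a given order $S$, put

$$\Gamma^j_s=E\chi^j_t\chi^{j\prime}_{t-s},\qquad \mathbf D_j=(\Gamma^j_1\cdots\Gamma^j_S),\qquad\mathbf C_j=(\Gamma^j_{l-k})_{k,l=1}^S,\qquad\delta_j=\det\mathbf C_j .$$

**Assumption 4** *Each block satisfies $A^j(L)\chi^j_t=R^ju_t$ for some $A^j(L)=I-A^j_1L-\dots-A^j_SL^S$. Moreover, $J^{-1}\sum_{j\le J}\delta_j^2R^{j\prime}R^j\ge cI_q$ for $n\ge n_0$.*

With $A^{[j]}=(A^j_1\cdots A^j_S)$, the Yule–Walker equations read $\mathbf D_j=A^{[j]}\mathbf C_j$. Therefore, even when $\delta_j=0$,

$$\mathbf D_j\operatorname{adj}(\mathbf C_j)=\delta_jA^{[j]}. \tag{2.2}$$

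FHLZ impose our Assumption 1 with $p>4$, and our condition on $\beta_{is,k}$. Their remaining assumptions include:

(a) rational filters of bounded degree, with bounded numerator coefficients and with denominators equal to 1 at zero and free of roots in $|z|<\phi$, where $\phi>1$;

(b) the block autoregressions, with $\inf_j\delta_j>0$;

(c) $R'R\ge cnI_q$ for large $n$.

They also require separation of the static and dynamic eigenvalues, which we do not use.

**Proposition 2** *The assumptions of FHLZ imply Assumptions 1 through 4, with $p>4$. The converse is false.*

PROOF. By (a), the filters are uniformly bounded on $|z|\le\sqrt\phi$, and Cauchy's estimates give Assumption 2. Assumption 4 follows from (b) and (c). By (b) and (2.2), the $A^{[j]}$ are uniformly bounded. Hence, for $|z|\le1$ and $a\in\mathbb C^q$,

$$cn|a|^2\le\sum_{j\le J}|R^ja|^2=\sum_{j\le J}|A^j(z)b^j(z)a|^2\le C|B(z)a|^2,$$

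which is Assumption 3.

For the converse, take (1.2) with Gaussian shocks and $\xi_{it}=\eta_{it}$. Draw the $a_i$ and $\alpha_i$ once, independently and uniformly from $[-1,1]$ and $[-0.8,0.8]$. Then $S=1$, and a block with parameters $(a,\alpha)$ and $(a',\alpha')$ has

$$\delta_j=\frac{(aa')^2(\alpha-\alpha')^2}{(1-\alpha^2)(1-\alpha'^2)(1-\alpha\alpha')^2}.$$

Almost surely $\inf_j\delta_j=0$, so (b) fails. But $|b_i(z)|\ge|a_i|/2$ on the disc, and Assumptions 3 and 4 hold almost surely by the law of large numbers. □

## 3 Estimation: asymptotics

Limits are taken as $n,T\to\infty$, at arbitrary relative speed unless otherwise stated. The tuning parameters involve no unknown constants:

$$\lambda=\sqrt r,\qquad m=\lceil4\log^2r\rceil,\qquad\omega_l=e^{\sqrt l}.$$

Let $\mathcal T=\{2m+1,\dots,T-m\}$. We write $\operatorname{av}$ for the average over $t\in\mathcal T$, and $\langle a,c\rangle_T=\operatorname{av}a_tc_t'$. An estimator is set to zero if an inverse in its definition does not exist.

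For a one-sided filter $F$, put $\|F\|_\omega=\sum_l\omega_l\|F_l\|$. This norm is submultiplicative, because $\omega_{k+l}\le\omega_k\omega_l$.

### 3.1 Estimation of an invertible aggregate

*Step 1.* Let $\hat H(L)=\sum_{l=1}^m\hat H_lL^l$, with $n\times n$ coefficients, minimize the ridge criterion

$$\operatorname{av}|y_t-H(L)y_t|^2+\lambda\sum_{l=1}^m\omega_l^6|H_l|^2 .$$

*Step 2.* Let $\hat V$ be the sample second-moment matrix of the residuals. Let the columns of $\hat P$ be an orthonormal basis of the span of its $q$ leading eigenvectors. Set

$$\hat W(L)=\hat P'(I_n-\hat H(L)),\qquad g_t=\hat W(L)y_t .$$

Then

$$g_t=\Phi(L)u_t+\nu_t,\qquad\Phi=\hat W\bar B,\qquad\nu_t=\hat W(L)e_t. \tag{3.1}$$

A change of basis in $\hat P$ only rotates the shocks estimated below. In the proofs we may therefore choose the basis freely.

**Proposition 3** *Under Assumptions 1 through 3, there is a nonrandom $q\times n$ filter $W$, depending on $n$ and $T$, such that every column of $W_l$ has norm at most $Cn^{-1/2}\omega_l^{-3}$. Moreover, given $\epsilon>0$, there is $C$ such that, for $n$ and $T$ large and with probability at least $1-\epsilon$, the following hold for a suitable basis $\hat P$:*

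*(i) $\|\hat V-\bar R\bar R'\|\le C\lambda$ and $\|\hat W-W\|_\omega\le C\lambda$;*

*(ii) $\Phi$ has a one-sided inverse $\Theta$, and $\|\hat W\|_\omega+\|\Phi\|_\omega+\|\Theta\|_\omega\le C$.*

The proof is in Appendix A. By (i), the number of eigenvalues of $\hat V$ above $\sqrt\lambda$ equals $q$ with probability tending to one. Thus $q$ need not be known.

### 3.2 Estimation of the impulse responses

*Step 3.* Regress $g_t$ on $Z_t=(g_{t-1}'\cdots g_{t-m}')'$ by least squares over $\mathcal T$. With $\tilde g_t$ the residual, put $\hat u_t=\langle\tilde g,\tilde g\rangle_T^{-1/2}\tilde g_t$.

*Step 4.* For $i\le n$ and $0\le k\le m$, put $\hat b_{ik}=\operatorname{av}x_{i,t+k}\hat u_t'$. The $\hat b_{i0}$ are the rows of $\hat R$.

To state the main result, define $U_t=u_tu_t'-I_q$ and

$$d_{ik,t}=\xi_{i,t+k}+\sum_{l=0}^{k-1}b_{il}u_{t+k-l},\qquad\varphi_{ik,t}=d_{ik,t}u_t'+\tfrac12b_{ik}U_t .$$

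With $\kappa=(p-4)/(4p-8)$, put

$$\vartheta=\lambda(n^{-1/2}+T^{-1/2})+n^{-\kappa}T^{-1/2}.$$

For large $n$ and $T$ we have $\vartheta\le3r$. If $p>4$ and $\sqrt T/n\to0$, then $\vartheta=o(T^{-1/2})$.

**Proposition 4** *Under Assumptions 1 through 3, there is a random orthogonal matrix $Q$ with the following property. Given $\epsilon>0$, there are $C$ and, for $n$ and $T$ large, an event $\mathcal E$ of probability at least $1-\epsilon$, such that for all $i\le n$ and $k\le m$,*

$$\big\|(\hat b_{ik}Q-b_{ik}-\operatorname{av}\varphi_{ik,t})1_{\mathcal E}\big\|_2\le C\vartheta, \tag{3.2}$$

$$\big\|(\hat b_{ik}Q-b_{ik})1_{\mathcal E}\big\|_2\le C(T^{-1/2}+n^{-1}). \tag{3.3}$$

*Moreover, $\operatorname{av}|Q'\hat u_t-u_t|^2=O_P(n^{-1}+T^{-1}\log^2T)$. The bounds are uniform over models that satisfy the assumptions with the same constants.*

The proof is in Appendix B.

For inference we remove $Q$ by the recursive scheme that FHLZ use. Let $R_{[q]}$ and $\xi_{[q]t}$ be the first $q$ rows of $R$ and $\xi_t$. Suppose that $R_{[q]}$ is lower triangular with positive diagonal. For nonsingular $X$, let $\mathcal O(X)$ be the orthogonal matrix for which $X\mathcal O(X)$ has this form. Set

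$$\hat b^*_{ik}=\hat b_{ik}\mathcal O(\hat R_{[q]}),\qquad\hat u^*_t=\mathcal O(\hat R_{[q]})'\hat u_t .$$

Let $\operatorname{sk}(X)$ be the skew-symmetric matrix that agrees with $X$ above the diagonal, and define

$$\psi_{ik,t}=\varphi_{ik,t}-b_{ik}\operatorname{sk}\big(R_{[q]}^{-1}\xi_{[q]t}u_t'+\tfrac12U_t\big).$$

Its sample version $\hat\psi_{ik,t}$ uses the starred estimators of $b_{ik}$, $R_{[q]}$ and $u_t$. It replaces each $d_{ik,t}$, including $\xi_{it}=d_{i0,t}$, by the residual $\hat d_{ik,t}$ from the regression of $x_{i,t+k}$ on $(g_t,Z_t)$.

**Proposition 5** *Let Assumptions 1 through 3 hold with $p>4$, let $R_{[q]}$ be as above, and let $\sqrt T/n\to0$. For fixed $i$ and $k$,*

$$\sqrt T(\hat b^*_{ik}-b_{ik})'\Rightarrow N\big(0,\,E\psi_{ik,t}'\psi_{ik,t}\big),$$

*and $\operatorname{av}\hat\psi_{ik,t}'\hat\psi_{ik,t}$ is consistent for the covariance matrix. The same holds jointly for finitely many pairs $(i,k)$, with the $\psi_{ik,t}$ stacked.*

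The proof is in Appendix C. No long-run variance appears because $\psi_{ik,t}$ is serially uncorrelated, as in the lag-augmented projections of Montiel Olea and Plagborg-Møller (2021). For example, if $q=1$ and $u$ is independent of $\eta$, the limiting variance is

$$E\xi_{it}^2+\sum_{l<k}b_{il}^2+\tfrac14b_{ik}^2(Eu_t^4-1).$$

### 3.3 Estimation of $A^j(L)$

We keep the Yule–Walker step of FHLZ but change its input. For $0\le s\le S$, put

$$\hat\Gamma^j_s=\sum_{k=0}^{m-s}\hat b^j_{k+s}\hat b^{j\prime}_k,\qquad\hat\Gamma^j_{-s}=\hat\Gamma^{j\prime}_s .$$

Form $\hat{\mathbf C}_j$, $\hat{\mathbf D}_j$ and $\hat\delta_j$ from these matrices, and let $\hat A^{[j]}=\hat{\mathbf D}_j\hat{\mathbf C}_j^{-1}$.

**Proposition 6** *Under Assumptions 1 through 4, for every fixed block with $\delta_j>0$:*

*(i) $\|\hat A^{[j]}-A^{[j]}\|=O_P(T^{-1/2}+n^{-1})$;*

*(ii) the coefficients $\tilde b^j_k$ of $\hat A^j(L)^{-1}\hat R^j$ satisfy $\sum_{k=0}^\infty|\tilde b^j_kQ-b^j_k|=O_P(T^{-1/2}+n^{-1})$;*

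*(iii) if $p>4$ and $\sqrt T/n\to0$, then $\sqrt T(\hat A^{[j]}-A^{[j]})$ has a centred normal limit.*

*The bound in (i) is uniform over models with the same constants and $\delta_j\ge c$.*

The proof is in Appendix D.

### 3.4 Estimation of $u_t$

Some blocks may be nearly singular, so we do not invert the $\hat{\mathbf C}_j$. Guided by (2.2), define

$$\hat{\mathbf M}_j=\hat\delta_j\hat R^j,\qquad\hat{\mathbf N}_j=\big(\hat\delta_jI_{q+1},\ -\hat{\mathbf D}_j\operatorname{adj}(\hat{\mathbf C}_j)\big),\qquad\hat w_j=\big(1+|\hat{\mathbf M}_j|^2+|\hat{\mathbf N}_j|^2\big)^{-1}.$$

With $X^j_t=(x^{j\prime}_t\cdots x^{j\prime}_{t-S})'$, our estimator of the shocks is

$$\tilde u_t=\Big(\sum_{j\le J}\hat w_j\hat{\mathbf M}_j'\hat{\mathbf M}_j\Big)^{-1}\sum_{j\le J}\hat w_j\hat{\mathbf M}_j'\hat{\mathbf N}_jX^j_t .$$

It applies a one-sided filter of degree $S$ to the data.

**Proposition 7** *Under Assumptions 1 through 4, for any sequence of dates with $S<t\le T$,*

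$$|Q'\tilde u_t-u_t|=O_P(T^{-1/2}+n^{-1/2}),$$

*uniformly over models with the same constants.*

The proof is in Appendix E.

FHLZ rotate $R$ and $u_t$ to the principal axes of $R'R$. By (3.3), $n^{-1}\|Q'\hat R'\hat RQ-R'R\|=O_P(r)$. Under their eigenvalue separation, these axes are therefore estimated at rate $r$, up to sign. Our rates thus also hold in the normalization of their Propositions 10 and 11.

## 4 Lower bounds

Let $\gamma_i=(-1)^i(1-1/i)$. Denote by $\mathcal P$ the class of Gaussian models with $q=1$ and

$$b_i(L)=a(1+\tau1_{\{i=1\}}+\gamma_iL),\qquad a\in[\tfrac12,2],\quad\tau\in[0,\tfrac12],$$

whose idiosyncratic coefficients satisfy Assumption 2 with $M=4$ and $\rho=1/2$.

These models satisfy all the model assumptions of FHLZ (their Assumptions 1 to 8), with common constants. Indeed, any two common components are a nonsingular transformation of $(u_t,u_{t-1})$, so they have a unique autoregression of order $S=1$. Within a block, the two $\gamma_i$ have weakly opposite signs and differ by at least $1/2$. Hence $\delta_j\ge a^4/4$, and at each frequency one of the two filters has modulus at least $a$. Finally, $R'R\ge a^2n$.

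A lower bound over $\mathcal P$ therefore applies both to their model and to ours.

**Proposition 8** *There is $c_0>0$ such that, for all $n,T\ge2$, all $1\le t\le T$, and all estimators $\check b$, $\check A$ and $\check u$,*

$$\sup_{\mathcal P}P\big(|\check b-b_{10}|\ge c_0(T^{-1/2}+n^{-1})\big)\ge\tfrac18,$$

$$\sup_{\mathcal P}P\big(\|\check A-A^{[1]}\|\ge c_0(T^{-1/2}+n^{-1})\big)\ge\tfrac18,$$

$$\sup_{\mathcal P}P\big(\min_\pm|\check u\pm u_t|\ge c_0(T^{-1/2}+n^{-1/2})\big)\ge\tfrac18 .$$

*Moreover, for each $n$, two models in $\mathcal P$ give the first $n$ series the same law, while their values of $b_{10}$ differ by at least $1/(2n)$.*

The proof is in Appendix F. If $\sqrt T(\check b-b_{10})$ has a centred normal limit along both of these sequences of models, the difference between the two centrings must vanish. This forces $\sqrt T/n\to0$.

## 5 Conclusions

An infinite-dimensional factor space costs nothing in the rate at which impulse responses can be estimated. The optimal rate is $T^{-1/2}+n^{-1}$, as for the loadings of a static model, and normal inference holds under the same condition $\sqrt T/n\to0$. With autoregressive blocks that are well conditioned on average, the shocks are estimable at the optimal rate $T^{-1/2}+n^{-1/2}$.

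Our optimality statements concern rates. We do not claim that the variance in Proposition 5 is the smallest possible, nor that the logarithm in the last statement of Proposition 4 is sharp. The tuning parameters were chosen for the proofs, and their finite-sample performance has not been studied.

# Appendix

In Appendices A to E, $n$ and $T$ are large. The definitions give $m\le1+\min(\log^2T,4\log^2n)$, $|\mathcal T|\ge T/2$, and

$$\omega_m^{-1}\le r^2,\qquad\sum_{l>m}\omega_l^{-1}\le4mr^2,\qquad n^{-1}+mr^2+\sqrt m\,rn^{-1/2}\le C\vartheta .$$

We use these facts without further comment.

## A Proof of Proposition 3

A *linear process* is a finite-dimensional process $a_t=\sum_{k\in\mathbb Z}\mathbf a_k\mathbf s_{t-k}$ with nonrandom coefficients. Put $[a]=\sum_k\|\mathbf a_k\mathbf s_0\|_4$. This quantity is unchanged by time shifts.

**Lemma 1** *For linear processes $a$ and $c$,*

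$$\|\langle a,c\rangle_T-Ea_tc_t'\|_2\le[a][c]\,|\mathcal T|^{-1/2}.$$

*Moreover, $[u]$, $[x_i]$, $[d_{ik}]$, $[y]$ and $[e]$ are at most $C$.*

PROOF. Fix $k$ and $l$. The centred matrices $(\mathbf a_k\mathbf s_{t-k})(\mathbf c_l\mathbf s_{t-l})'$ are uncorrelated over $t$. If $k=l$, they are independent. If $k\ne l$, the latest date in a product of two of them occurs in only one of the four factors. Their average therefore has $L^2$ norm at most $|\mathcal T|^{-1/2}\|\mathbf a_k\mathbf s_0\|_4\|\mathbf c_l\mathbf s_0\|_4$. Sum over $k$ and $l$.

The lag-$k$ terms of $\chi_{it}$ and $\xi_{it}$ have $L^p$ norm at most $C\rho^k$. The squared lengths of the lag-$k$ terms of $y_t$ and $e_t$ are averages over $i$ of squares of such variables. By Minkowski's inequality in $L^{p/2}$, those terms also have $L^p$ norm at most $C\rho^k$. The second claim follows. □

We compare Step 1 with a ridge problem that has no noise and infinitely many lags. Let $\mathcal H$ be the Hilbert space of real $n\times n$ series $H(z)=\sum_{l\ge1}H_lz^l$, with $|H|_{\mathcal H}^2=\sum_l\omega_l^6|H_l|^2$. Put $\bar\chi_t=\bar B(L)u_t$, and let $H^\circ$ minimize

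$$E|\bar\chi_t-H(L)\bar\chi_t|^2+\lambda|H|^2_{\mathcal H} \tag{A.1}$$

over $\mathcal H$. Put $\Delta=(I-H^\circ)\bar B-\bar R$.

**Lemma 2** *(i) $|H^\circ|_{\mathcal H}\le C$, $\sum_l|\Delta_l|^2\le C\lambda$ and $\|\Delta\|_\omega\le C\lambda^{1/4}$. (ii) Every column of $H^\circ_l$ has norm at most $Cn^{-1/2}\omega_l^{-3}$.*

PROOF. Since $\Delta_0=0$, the minimum of (A.1) equals $|\bar R|^2+\sum_l|\Delta_l|^2+\lambda|H^\circ|_{\mathcal H}^2$. With $K$ from Proposition 1, the competitor $H=(\bar B-\bar R)K$ has residual $\bar Ru_t$. Its coefficients decay geometrically in Frobenius norm, so $|H|_{\mathcal H}\le C$. The minimum is thus at most $|\bar R|^2+C\lambda$, which gives the first two bounds.

Next, $\|H_l^\circ\|\le C\omega_l^{-3}$ and $\sum_k\omega_k^3\|\bar B_k\|\le C$ imply $\|\Delta_l\|\le C\omega_l^{-3}$. Also $\|\Delta_l\|\le C\sqrt\lambda$. Taking the geometric mean of these bounds gives $\|\Delta\|_\omega\le C\lambda^{1/4}\sum_l\omega_l^{-1/2}$, and the series converges.

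For (ii), let $H\in\mathcal H$. Then $H-H\bar BK\in\mathcal H$ and $(H-H\bar BK)\bar B=0$. Adding a multiple of this series to $H^\circ$ leaves the first term of (A.1) unchanged. By optimality,

$$(H^\circ,H)_{\mathcal H}=(H^\circ,H\bar BK)_{\mathcal H}.$$

Take for $H$ the series that keeps the $i$-th column of $H^\circ$ and is zero elsewhere. The left side is $|H|_{\mathcal H}^2$. The series $H\bar BK$ is that column multiplied by $n^{-1/2}b_i(z)K(z)$. By Young's inequality,

$$|H\bar BK|_{\mathcal H}\le n^{-1/2}|H|_{\mathcal H}\sum_l\omega_l^3\|(b_iK)_l\|\le Cn^{-1/2}|H|_{\mathcal H}.$$

Hence $|H|_{\mathcal H}\le Cn^{-1/2}$. □

We now prove the proposition. Identify $H\in\mathcal H$ with the operator $\mathbf H=(\omega_l^3H_l)_{l\ge1}$ from $\ell^2(\mathbb N;\mathbb R^n)$ to $\mathbb R^n$. Put

$$Y_t=(\omega_l^{-3}y_{t-l}1_{\{l\le m\}})_{l\ge1},\qquad Y^\circ_t=(\omega_l^{-3}\bar\chi_{t-l})_{l\ge1}.$$

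Let $\hat\Sigma$ be the sample second-moment operator of $(y_t,Y_t)$, and $\Sigma$ the covariance operator of $(\bar\chi_t,Y^\circ_t)$. Their difference has three sources. Sampling contributes $O_P(T^{-1/2})$, by Lemma 1. The idiosyncratic covariance has norm $O(1/n)$, by (2.1). Truncation contributes $O(\omega_m^{-1})$. Hence $\|\hat\Sigma-\Sigma\|=O_P(r)$.

Index the blocks of these operators by 0 and 1. The two ridge solutions are $\hat{\mathbf H}=\hat\Sigma_{01}(\hat\Sigma_{11}+\lambda)^{-1}$ and $\mathbf H^\circ=\Sigma_{01}(\Sigma_{11}+\lambda)^{-1}$. Therefore

$$\hat{\mathbf H}-\mathbf H^\circ=\big[\hat\Sigma_{01}-\Sigma_{01}-\mathbf H^\circ(\hat\Sigma_{11}-\Sigma_{11})\big](\hat\Sigma_{11}+\lambda)^{-1}$$

has operator norm $O_P(r/\lambda)=O_P(\lambda)$. Since $\sum_l\omega_l^{-2}<\infty$, also $\|\hat H-H^\circ\|_\omega=O_P(\lambda)$. In spectral norm,

$$\hat V=(I,-\hat{\mathbf H})\hat\Sigma(I,-\hat{\mathbf H})'=\bar R\bar R'+\sum_l\Delta_l\Delta_l'+O_P(\lambda)=\bar R\bar R'+O_P(\lambda).$$

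By Assumptions 2 and 3, $cI_q\le\bar R'\bar R\le CI_q$. Let $P=\bar R(\bar R'\bar R)^{-1/2}$. The Davis–Kahan inequality (Yu et al., 2015, Theorem 2) gives a basis $\hat P$ with $|\hat P-P|\le2^{3/2}\sqrt q\,\|\hat V-\bar R\bar R'\|/c$.

Set $W=P'(I-H^\circ)$. Statement (i) follows. The rows of $P$ have norm $O(n^{-1/2})$, so Lemma 2(ii) gives the bound on the columns of $W_l$. Finally, $\|W\|_\omega\le C$ and

$$\Phi=(\bar R'\bar R)^{1/2}+P'\Delta+(\hat W-W)\bar B .$$

When (i) holds, the last two terms have $\omega$-norm $O(\lambda^{1/4})$. A Neumann series gives (ii). □

## B Proof of Proposition 4

Let $\mathcal E$ initially be the event of Proposition 3, with $\epsilon/2$ in place of $\epsilon$. Write $X=O_2(s)$ for $\|X1_{\mathcal E}\|_2\le Cs$. Bounds written $O(s)$ hold surely on $\mathcal E$.

The filters in (3.1) depend on the sample, so we need a version of Lemma 1 for random filters. Consider a finite sum $a_t=\sum_\mu F^\mu(L)a^\mu_t$, where the $a^\mu$ are linear processes and the $F^\mu$ are random. We say that $a$ *has size* $s$ if there are nonrandom numbers $f^\mu_l$ such that

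$$\|F^\mu_l\|\le f^\mu_l\ \text{ on }\mathcal E,\qquad\sum_{\mu,l}f^\mu_l[a^\mu]\le Cs .$$

Let $\langle a,c\rangle$ denote the covariance computed with the filters held fixed, that is, applied to an independent copy of $(\mathbf s_t)$. Expand in the filter coefficients, bound them by the $f_l^\mu$, and apply Lemma 1 to each pair of lags. If $a$ and $c$ have sizes $s$ and $s'$, this gives

$$\langle a,c\rangle_T-\langle a,c\rangle=O_2(ss'T^{-1/2}),\qquad\|a_t1_{\mathcal E}\|_4\le Cs. \tag{B.1}$$

No independence between the filters and the sample is used. By Proposition 3, $g$ has size 1.

Call $h_t=F(L)u_t+G(L)\nu_t$ a *remainder* if, on $\mathcal E$, $\|G\|_\omega\le C$ and the $\|F_l\|$ are bounded by nonrandom numbers whose sum is $O(mr^2)$. Fix $i$ and $k$, and write $d=d_{ik}$.

**Lemma 3** *Every remainder has size $\lambda+n^{-\kappa}$. If $h$ and $\tilde h$ are remainders, then on $\mathcal E$:*

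*(i) $cI\le\langle Z,Z\rangle\le CI$, $\langle u,Z\rangle=0$ and $\langle d,Z\rangle=O(n^{-1/2})$;*

*(ii) $\langle h,u\rangle$, $\langle h,\tilde h\rangle$ and $\langle h,Z\rangle$ are $O(mr^2+n^{-1})$;*

*(iii) $\langle d,h\rangle=O(mr^2+\lambda n^{-1/2})$.*

PROOF. Write $\nu_t=W(L)e_t+(\hat W-W)(L)e_t$. The second term has size $\lambda$. The first is a linear process made of the terms $n^{-1/2}W_l\beta_j\eta_{t-l-j}$. Such a term has $L^2$ norm at most $Cn^{-1/2}\|W_l\|\rho^j$, and $L^p$ norm at most $C\|W_l\|\rho^j$. By interpolation, its $L^4$ norm is at most $Cn^{-\kappa}\|W_l\|\rho^j$. So $\nu$ has size $\lambda+n^{-\kappa}$. Since $mr^2\le C\lambda$, so does every remainder.

With the filters held fixed, $\nu$ is orthogonal to $u$ at all leads and lags. Its spectral density is at most $C/n$, by (2.1). Hence $G(L)\nu_t$, and any stack of distinct lags of $\nu_t$, have covariance matrices of norm $O(1/n)$. By Proposition 3(ii), the spectral density of $g$ lies between $cI$ and $CI$, which gives the bounds on $\langle Z,Z\rangle$. The common shocks in $Z_t$ are dated before $t$, and those in $d_t$ after $t$. The rest of (i), and (ii), follow by Cauchy–Schwarz.

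In (iii), the term $F(L)u_t$ contributes $O(mr^2)$. The other term is a sum over $j$ and $l$ of the vectors $n^{-1/2}G_j\hat W_l\mathbf c_{j+l}$, where $\mathbf c_s=E\xi_{t-s}\xi_{i,t+k}$. By (2.1), each $\mathbf c_s$ has $\ell^1$ norm at most $C$. Proposition 3 then gives

$$|W_l\mathbf c_s|\le Cn^{-1/2}\omega_l^{-3},\qquad|(\hat W_l-W_l)\mathbf c_s|\le C\lambda\omega_l^{-1}.$$

Summing, and using $n^{-1/2}\le\lambda$, proves (iii). □

*Two decompositions.* A subscript $(m)$ denotes truncation of a filter after lag $m$. By (3.1),

$$v_t:=\Theta_{(m)}(L)g_t=u_t+h_t,\qquad h_t=(\Theta_{(m)}-\Theta)(L)\Phi(L)u_t+\Theta_{(m)}(L)\nu_t .$$

Since $\|\Theta_l\|$ and $\|\Phi_l\|$ are at most $C\omega_l^{-1}$, $h$ is a remainder.

Next let $\Pi(z)=\big(\sum_{l\ge1}b_{i,k+l}z^l\big)\Theta(z)$. Then $\Pi_0=0$ and $\|\Pi\|_\omega\le C$. From $x_{i,t+k}=d_t+b_{ik}u_t+\Pi(L)\Phi(L)u_t$ we obtain

$$x_{i,t+k}=b_{ik}v_t+\Pi_{(m)}(L)g_t+d_t+\tilde h_t, \tag{B.2}$$

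where

$$\tilde h_t=-b_{ik}h_t+(\Pi-\Pi_{(m)})(L)\Phi(L)u_t-\Pi_{(m)}(L)\nu_t$$

is a remainder, uniformly in $i$ and $k$.

*Sample moments.* Let $\bar U=\operatorname{av}U_t$. Apply Lemma 3 and (B.1), the latter separately to each of the $m$ blocks of $Z$. This yields

$$\begin{aligned}&\bar U=O_2(T^{-1/2}),&&\langle v,v\rangle_T=I+\bar U+O_2(\vartheta),\\&\langle v,Z\rangle_T=O_2(\sqrt m\,r),&&\langle Z,Z\rangle_T=\langle Z,Z\rangle+O_2(mT^{-1/2}),\end{aligned} \tag{B.3}$$

and

$$\langle d+\tilde h,v\rangle_T=\langle d,u\rangle_T+O_2(\vartheta),\qquad\langle d+\tilde h,Z\rangle_T=O_2(\sqrt m\,r+n^{-1/2}). \tag{B.4}$$

The quantities in (B.3) do not depend on $i$ or $k$. By Markov's inequality, we can remove a set of probability at most $\epsilon/2$ from $\mathcal E$ so that (B.3) holds with $O$ in place of $O_2$. Then $\|\langle Z,Z\rangle_T^{-1}\|\le C$ on $\mathcal E$.

*The expansion.* Let $\tilde v_t$ be the least-squares residual of $v_t$ on $Z_t$, and put $\Lambda=\langle\tilde v,\tilde v\rangle_T$. Projecting out $Z$ changes $\langle v,v\rangle_T$ by $O(mr^2)$. It changes $\langle d+\tilde h,v\rangle_T$ by $O_2(mr^2+\sqrt m\,rn^{-1/2})$. Thus

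$$\Lambda=I+\bar U+O(\vartheta),\qquad\langle d+\tilde h,\tilde v\rangle_T=\langle d,u\rangle_T+O_2(\vartheta). \tag{B.5}$$

Because $v_t-\Theta_0g_t$ is a linear function of $Z_t$, we have $\tilde v_t=\Theta_0\tilde g_t$, where $\Theta_0$ is nonsingular. Both $\hat u_t$ and $\Lambda^{-1/2}\tilde v_t$ have sample second moment $I_q$. Hence $\hat u_t=Q\Lambda^{-1/2}\tilde v_t$ for an orthogonal $Q$ that does not depend on $i$ or $k$. Set $Q=I_q$ where this construction is undefined.

The term $\Pi_{(m)}(L)g_t$ in (B.2) is also a linear function of $Z_t$, so it is orthogonal to $\tilde v$ in the sample. Therefore

$$\hat b_{ik}Q=b_{ik}\Lambda^{1/2}+\langle d+\tilde h,\tilde v\rangle_T\Lambda^{-1/2}.$$

By (B.5), $\Lambda^{1/2}=I+\bar U/2+O(\vartheta)$ and $\Lambda^{-1/2}=I+O(r)$. Since $Ed_tu_t'=0$, Lemma 1 gives $\langle d,u\rangle_T=O_2(T^{-1/2})$. This proves (3.2), and (3.3) follows.

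*The shocks.* We have

$$Q'\hat u_t-u_t=(\Lambda^{-1/2}-I)\tilde v_t-\langle v,Z\rangle_T\langle Z,Z\rangle_T^{-1}Z_t+h_t. \tag{B.6}$$

The first two terms have sample mean square $O(mr^2)$. The part $\Theta_{(m)}(L)W(L)e_t$ of $h_t$ is $O_2(n^{-1/2})$, because $\|\Theta_l\|\le C\omega_l^{-1}$ and $\|W(L)e_t\|_2\le Cn^{-1/2}$. The rest of $h_t$ has size $\lambda$, and its variance with the filters held fixed is $O(mr^2+n^{-1})$. By (B.1), its sample mean square is $O_2(mr^2+n^{-1}+\lambda^2T^{-1/2})$. All these quantities are $O(n^{-1}+T^{-1}\log^2T)$. □

## C Proof of Proposition 5

The map $\mathcal O$ is smooth, $\mathcal O(R_{[q]})=I$, and $\mathcal O(XQ)=Q'\mathcal O(X)$. Hence $\hat b^*_{ik}=(\hat b_{ik}Q)\mathcal O(\hat R_{[q]}Q)$.

The derivative of $\mathcal O$ at $R_{[q]}$ in direction $X$ is the skew-symmetric matrix $\Omega$ for which $\Omega+R_{[q]}^{-1}X$ is lower triangular. That is, $\Omega=-\operatorname{sk}(R_{[q]}^{-1}X)$. By (3.2),

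$$\hat R_{[q]}Q-R_{[q]}=\operatorname{av}\big(\xi_{[q]t}u_t'+\tfrac12R_{[q]}U_t\big)+o_P(T^{-1/2}).$$

Consequently $\hat b^*_{ik}-b_{ik}=\operatorname{av}\psi_{ik,t}+o_P(T^{-1/2})$.

*Serial correlation.* Each coordinate of $\psi_{ik,t}$ is an $L^2$-convergent combination of centred products $\pi_au_{ft}$. Here $\pi_a$ is either a coordinate of $\eta_a$, with $a$ arbitrary, or a coordinate of $u_a$, with $a\ge t$.

Take two such products, $\pi_au_{ft}$ and $\pi'_bu_{f's}$, with $s<t$. Their covariance vanishes unless each date occurs twice, so that $\{a,b\}=\{s,t\}$. If $a=t$ and $b=s$, the products are independent. If $a=s$ and $b=t$, then $\pi_a$ is a coordinate of $\eta_s$, and the covariance contains the factor $E\pi_su_{f's}=0$. Thus any finite stack of the $\psi_{ik,t}$ is serially uncorrelated.

*Normality.* Truncate the moving averages defining the $\xi$'s at lag $N$. The resulting version of $\psi_{ik,t}$ is stationary, finitely dependent and square integrable, so it satisfies the central limit theorem (Brockwell and Davis, 1991, Theorem 6.4.2). It is also serially uncorrelated, and its variance converges to that of $\psi_{ik,t}$ as $N\to\infty$. By Lemma 1, truncation changes $\sqrt T\operatorname{av}\psi_{ik,t}$ by at most $C\rho^N$ in $L^2$, uniformly in $T$. Letting $N\to\infty$ gives the stated limit, since $|\mathcal T|/T\to1$.

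*The variance estimator.* By (B.2),

$$\hat d_t-d_t=\tilde h_t-\langle d+\tilde h,Z\rangle_T\langle Z,Z\rangle_T^{-1}Z_t-\langle d+\tilde h,\tilde v\rangle_T\Lambda^{-1}\tilde v_t .$$

On $\mathcal E$, remainders have $L^4$ norm $O(\lambda+n^{-\kappa})=o(1)$, and $Z_t$ has $L^4$ norm $O(\sqrt m)$. Also $\sqrt m(\sqrt m\,r+n^{-1/2})\to0$. By (B.3) to (B.6), the sample fourth moments of $\hat d_t-d_t$ and $\hat u^*_t-u_t$ therefore tend to zero in probability.

By Cauchy–Schwarz and the consistency of the starred coefficients, $\operatorname{av}|\hat\psi_{ik,t}-\psi_{ik,t}|^2=o_P(1)$. The ergodic theorem, applied to $\psi_{ik,t}'\psi_{ik,t}$, completes the proof. □

## D Proof of Proposition 6

Put $\varepsilon_k=\hat b^j_kQ-b^j_k$. The matrix $Q$ cancels in $\hat\Gamma^j_s$, and $\Gamma^j_s=\sum_{k\ge0}b^j_{k+s}b^{j\prime}_k$. Expanding the products gives

$$|\hat R^jQ-R^j|+\sum_{s=0}^S|\hat\Gamma^j_s-\Gamma^j_s|\le\ell_j+\ell_j', \tag{D.1}$$

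where

$$\ell_j=C\rho^m+C\sum_{k\le m}\rho^k|\varepsilon_k|,\qquad\ell'_j=C\sum_{k\le m}|\varepsilon_k|^2 .$$

By (3.3) and $\rho^m\le Cr^2$, uniformly in $j$,

$$\|\ell_j1_{\mathcal E}\|_2\le Cr,\qquad\|\ell'_j1_{\mathcal E}\|_1\le Cmr^2. \tag{D.2}$$

The left side of (D.1) is thus $O_P(r)$. The matrix $\mathbf D_j\mathbf C_j^{-1}$ is a smooth function of the autocovariances where $\delta_j>0$, with bounded derivatives on bounded sets where $\delta_j\ge c$. This proves (i).

Let $\mathbf F$ be the companion matrix of $A^j(L)$. The lag-$h$ autocovariance of $(\chi^{j\prime}_t\cdots\chi^{j\prime}_{t-S+1})'$ is $\mathbf F^h\mathbf C_j$. It tends to zero, and $\mathbf C_j$ is nonsingular, so $\mathbf F$ has spectral radius below one. Hence $A^j(z)^{-1}$ has absolutely summable coefficients. Inversion is locally Lipschitz in the algebra of such series, which gives (ii).

For (iii), let $\varphi^j_{k,t}$ stack the $\varphi_{ik,t}$ of block $j$. By (3.2) and (D.2),

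$$\hat\Gamma^j_s-\Gamma^j_s=\operatorname{av}\sum_{k\ge0}\big(\varphi^j_{k+s,t}b^{j\prime}_k+b^j_{k+s}\varphi^{j\prime}_{k,t}\big)+O_P(\vartheta).$$

Truncate both this series and the $\xi$'s at $N$. The argument of Appendix C gives joint asymptotic normality for $0\le s\le S$. The delta method gives (iii). □

## E Proof of Proposition 7

Replacing every $\hat R^j$ by $\hat R^jQ$ replaces $\tilde u_t$ by $Q'\tilde u_t$, so we make this replacement. Let $\mathbf M_j$, $\mathbf N_j$ and $w_j$ be the population counterparts of the matrices and weights in Section 3.4.

Consider the map

$$f:(\Gamma_0,\dots,\Gamma_S,R)\mapsto(w\mathbf M'\mathbf M,\ w\mathbf M'\mathbf N).$$

It is smooth everywhere, and bounded because of the weight. The true arguments lie in a bounded set that does not depend on $j$. By (D.1), its estimated and true values for block $j$ satisfy

$$|\hat f_j-f_j|\le C\min(1,\ell_j+\ell'_j)\le C\ell_j+C\min(1,\ell_j').$$

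By (D.2), $\|\min(1,\ell_j')1_{\mathcal E}\|_{4/3}\le C(mr^2)^{3/4}\le Cr$. Since $\|X^j_t\|_4\le C$, Hölder's inequality gives

$$E\Big[1_{\mathcal E}\,J^{-1}\sum_j|\hat f_j-f_j|(1+|X^j_t|)\Big]\le Cr. \tag{E.1}$$

Put $\bar G=J^{-1}\sum_jw_j\mathbf M_j'\mathbf M_j$. The $w_j$ are bounded away from zero, so $\bar G\ge cI_q$ by Assumption 4. By (2.2),

$$\mathbf N_jX^j_t=\mathbf M_ju_t+\mathbf N_j\Xi^j_t,$$

where $\Xi^j_t$ is the idiosyncratic part of $X^j_t$. Together with (E.1), this yields

$$Q'\tilde u_t-u_t=\bar G^{-1}J^{-1}\sum_jw_j\mathbf M_j'\mathbf N_j\Xi^j_t+O_P(r).$$

The leading term combines $O(n)$ idiosyncratic variables with nonrandom coefficients of order $1/n$. By (2.1), its variance is $O(1/n)$. □

## F Proof of Proposition 8

We use the two-point method (Tsybakov, 2009, Chapter 2). If two laws are within total variation distance $1/2$ and a parameter differs between them by $2s$, then any estimator errs by at least $s$ with probability at least $1/4$ under one of them. By Pinsker's inequality, Kullback–Leibler divergence at most $1/2$ suffices. Revealing additional variables can only increase the divergence. It is enough to treat the two terms of each rate separately.

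Since $\gamma_1=0$ and $\gamma_2=1/2$, we have $b_{10}=a(1+\tau)$, and the $(2,1)$ entry of $A^{[1]}$ is $1/(2+2\tau)$.

*Parameters, the term $T^{-1/2}$.* Take $a=1$ and $\xi_{it}=\eta_{it}$, and compare $\tau=0$ with $\tau=T^{-1/2}/2$. Even if $u$ is revealed, the divergence is $T\tau^2/2=1/8$. Both parameters differ by at least $\tau/3$.

*Parameters, the term $n^{-1}$.* Let $\tau_n=1/(2n)$. The first model has $a=1$, $\tau=\tau_n$ and $\xi_{it}=\eta_{it}$. The second has $a=(1-\tau_n^2)^{1/2}$, $\tau=0$, and

$$\xi_{it}=\eta_{it}+\tau_n1_{\{i\le n\}}(1+\gamma_iL)\eta_{1t}+\tau_n1_{\{i=1\}}\eta_{n+1,t}.$$

Its bounds $\bar\beta_{is}$ can be chosen with row sums at most $1+3\tau_n$ and column sums at most $1+2n\tau_n=2$. So both models are in $\mathcal P$.

Let $\mathbf b=(1+\gamma_iz)_{i\le n}$ with $|z|=1$, and let $\mathbf e_1$ be the first unit vector. Then

$$(\mathbf b+\tau_n\mathbf e_1)(\mathbf b+\tau_n\mathbf e_1)^*+I=(1-\tau_n^2)\mathbf b\mathbf b^*+(I+\tau_n\mathbf b\mathbf e_1')(I+\tau_n\mathbf b\mathbf e_1')^*+\tau_n^2\mathbf e_1\mathbf e_1' .$$

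The two sides are $2\pi$ times the spectral densities of the first $n$ series in the two models. These Gaussian processes therefore have the same law. The values of $b_{10}$ differ by at least $\tau_n$, and those of $A^{[1]}$ by at least $\tau_n/3$. This also proves the last statement of the proposition.

*Shocks, the term $n^{-1/2}$.* Take $a=1$, $\tau=0$ and $\xi_{it}=\eta_{it}$. Given the data and all $u_s$ with $s\ne t$, the shock $u_t$ is normal with precision at most $1+\sum_{i\le n}(1+\gamma_i^2)\le3n$. Its conditional density is at most $\sqrt n$. Hence $\min_\pm|\check u\pm u_t|<n^{-1/2}/8$ has probability at most $1/2$.

*Shocks, the term $T^{-1/2}$.* Keep $\tau=0$ and $\xi_{it}=\eta_{it}$, and compare $a=1$ with $a=a'=1+T^{-1/2}/2$. The data are a fixed function of $\eta$ and of $f_s=au_s$, $0\le s\le T$. The divergence between the two laws of $(f,\eta)$ is

$$(T+1)\Big(\log a'+\frac1{2a'^2}-\frac12\Big)\le(T+1)(a'-1)^2\le\frac12 .$$

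Their total variation distance is thus at most $1/2$.

The loss equals $\big||\check u|-|u_t|\big|$, and $|u_t|$ is $|f_t|$ in the first model and $|f_t|/a'$ in the second. These targets differ by at least $T^{-1/2}/12$ on $\{|f_t|\ge1/4\}$. This event has probability at least $0.8$ in the first model. The two probabilities of a loss of at least $T^{-1/2}/24$ therefore sum to at least $0.8-0.5=0.3$, and one of them exceeds $1/8$. □
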